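\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}\newcommand{\TV}{\mathrm{TV}}
\newcommand{\MI}{\mathrm{MI}}\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\cX}{\mathcal{X}}\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}\newcommand{\cG}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{GateBound: Certifying Routing Gain Over All Gates\\
When the Advisors Are the Sampling Unit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
After a failed routing experiment, a deployer cannot tell a poor gate from a
pool of language models that no gate can exploit. Existing certificates cover
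a few declared gates or the unattainable oracle. We settle the question for
all gates of a given size that are chosen before the pool is, by treating the
advisors as a sample. For gates with $K$ cells and pools of $N$ advisors,
$\widetilde O(\log K\log N/\varepsilon^2)$ reference pools give three
guarantees, whatever the number of possible prompts or the capacity of the
network computing the gate. First, every gate keeps its average gain on unseen
advisors to within $\varepsilon$. Second, the best gain over all gates can be
bracketed from a single-draw correctness matrix, without prompt features.
Third, a shortlist of $O(1/\varepsilon)$ gates can be built that no other gate
beats on the deployer's own pool by more than $\varepsilon$ in expectation.
Gate design keeps the same rate when pools are released adversarially. The
rate for transfer and design is optimal up to a factor
$\log^2(1/\varepsilon)$, and up to a constant for bounded $N$. Without a limit
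on the gate, bounding the gain of routers trained on $q$ labels takes
$2^{\Omega(q)}$ reference pools.
\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{router} reads a signal computed from the prompt, called the
gate, and sends the prompt to one of several language models, called advisors.
On current benchmarks an oracle that always picks a correct advisor is far
ahead of the best single model, and trained routers recover little of this
headroom~\cite{plateau,shihab}. Sun and Yang~\cite{routeguard} express the
gain available from a given gate as a functional $\Phi$, and their protocol
certifies a given router or refuses. They leave open whether a richer gate
would reach the headroom that theirs miss. A refusal cannot answer this, since
it says nothing about gates that were never tried. We ask: \emph{can a
benchmark certify how much any gate could gain, including gates that nobody
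has built?}

\paragraph*{Thesis: the missing sampling unit is the advisor}
For one fixed pool the question has a useless answer. The gate that names the
best advisor on each prompt has only $N$ cells and captures all available
gain. That gate, however, is built from the answers of this very pool.
Workload labels and embedding clusters are chosen before the pool, and only
the table from cells to advisors is fitted to it. We model this order by
drawing the pool from a population. The best gain over all gates is then a
nontrivial number, and other pools from the population reveal it.

\paragraph*{Findings in brief}
There are $K^{|\cX|}$ gates with $K$ cells on a prompt space $\cX$, so a union
bound asks for more reference pools than there are prompts. Counting routing
tables suggests about $K$ pools. The true number is logarithmic in $K$ and
does not depend on $\cX$. We also find that independent advisors, the
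reference point for diversity in~\cite{routeguard}, offer no gain to a gate
chosen in advance.

\paragraph*{Proof status}
Every result is proved in full from standard inequalities, which are listed in
the appendix. For growing $N$, the upper and lower bounds differ by
logarithmic factors. The lower bound for merely testing the best gain is
proved in two stated parameter ranges. We report no experiments.

\subsection*{Contributions}
\begin{enumerate}
\item \textbf{Uniform transfer.} All $K$-cell gates simultaneously have nearly
the same average gain on reference pools and on future pools
(Theorem~\ref{t:transfer}).
\item \textbf{A certificate over all gates.} One statistic of the correctness
matrix brackets the best possible gain from both sides
(Theorem~\ref{t:ceiling}).
\item \textbf{Gate design without a population.} A randomized sequence of
gates competes with the best fixed gate on any sequence of pools
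(Theorem~\ref{t:online}).
\item \textbf{A shortlist for the deployed pool.} Testing $O(1/\varepsilon)$
gates is as good, up to an expected $\varepsilon$, as also testing any other
gate chosen without seeing that pool (Theorem~\ref{t:list}).
\item \textbf{Lower bounds.} The product $\log K\log N/\varepsilon^2$ is
necessary for design and transfer (Theorem~\ref{t:lower}). For unrestricted
routers the cost is exponential (Theorem~\ref{t:barrier}).
\end{enumerate}

\section{Related Work}

\subsection{Routing certificates and oracle gaps}
The functional $\Phi$ and the attention to sampling units come
from~\cite{routeguard}, where the units are prompts and workloads. The closest
certificate is that of Shihab et al.~\cite{shihab}. They give two-sided
intervals for one declared finite signal or a declared finite family of
routers, and they note that these do not cover other signals. Work on repeated
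decoding~\cite{chen,fievet} removes the part of the oracle gap due to sampling
noise. It leaves the gap unchanged for deterministic advisors, to which our
bounds still apply. Jitkrittum et al.~\cite{uniroute} route to unseen models
through their per-cluster accuracies, which is the architecture studied here.

\subsection{Shared representations}
Multi-task bounds such as those of Baxter~\cite{baxter} and Maurer et
al.~\cite{mpr} require a number of tasks that grows with the capacity of the
representation class. Our tasks share one prompt distribution, and this
dependence disappears. The nearest analogue is the theorem of Makarychev,
Makarychev and Razenshteyn~\cite{mmr} that
$O(\log(K/\varepsilon)/\varepsilon^2)$ random projections preserve the
$K$-means cost of every partition. Online Bayesian persuasion~\cite{persuasion}
also learns signals against a sequence of decision problems. The bounds there
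depend on a finite number of possible losses, which we do not assume.

\subsection{Subsampling dense optimization problems}
Our statistic is the value of a subsampled free game~\cite{aim}. One player
maps a prompt to a cell, and the other maps a pool to a table. Subsampling
theorems for such problems are classical~\cite{afkk,barak}, and the rate
$\varepsilon^{-2}$ is now known for fixed alphabets~\cite{bk,beiwu}. Here the
second alphabet has size $N^K$, so even a bound logarithmic in the alphabet
size costs $K\log N$ pools. We replace $K$ by $\log K$.

\subsection{Techniques we borrow}
Approximating a mixture by a few samples is Maurey's argument, familiar from
margin bounds~\cite{sfbl}. Our differences between sample sizes are the
antithetic differences of multilevel Monte Carlo~\cite{gilesgoda}. Chaining
with relative entropy appears in~\cite{ab}, and online chaining in~\cite{gg}.
Theorem~\ref{t:transfer}(b) uses the complexity bound for entropy balls
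of~\cite{kst}. Building a portfolio with an online learner follows Streeter
and Golovin~\cite{sg}.

\section{A Certification Theory for All Gates}

\subsection{Formal setup and the central expansion}

Logarithms are natural, and $K,N\ge2$. We write $\ip{\nu}{f}=\sum_x\nu(x)f(x)$.

\begin{definition}[Pools, gates, gain]
Prompts $X$ have a law $\mu$ with finite support $\cX$. A \emph{pool} is a
tuple $P=(c_1,\dots,c_N)$, where $c_j(x)\in[0,1]$ is the probability that
advisor $j$ answers $x$ correctly. A \emph{gate} $T$ is a finitely valued,
possibly randomized, function of $X$. Its \emph{information} is
$I(T)=\MI(X;T)$. A \emph{$K$-cell gate} is a map $\cX\to[K]$, and it has
$I(T)\le\log K$. With $\mu_t$ the law of $X$ given $T=t$, put
\[
A_P(T)=\E\max_j\ip{\mu_T}{c_j},\qquad
\Phi_P(T)=A_P(T)-\max_j\ip{\mu}{c_j}.
\]
\end{definition}

Thus $\Phi_P(T)$ is the gain of the best router reading $T$ over the best
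single advisor, as in~\cite{routeguard}.

\begin{definition}[Population and ceiling]
A \emph{population} is an arbitrary law $\Pi$ on pools. The \emph{reference
pools} $P_1,\dots,P_n$ are independent draws from $\Pi$. Put
\[
\Phi(T)=\E_{P\sim\Pi}\Phi_P(T),\qquad
\Phi_n(T)=\frac1n\sum_{i}\Phi_{P_i}(T),\qquad
\Phi^\star_K=\max_{T:\cX\to[K]}\Phi(T).
\]
We call $\Phi^\star_K$ the \emph{ceiling}.
\end{definition}

Advisors within a pool may be dependent. If models are drawn independently,
$n$ reference pools amount to $nN$ models. Our bounds use the bracket
\[
B(n,b,N,\delta)=(L+1)\sqrt{\frac{\kappa}{n}}+3\sqrt{\frac{\log(2L/\delta)}{n}},
\qquad \kappa=b\lceil\log N\rceil,\quad
L=\max\Big\{1,\Big\lceil\log_2\frac n\kappa\Big\rceil\Big\}.
\]

The upper bounds share one idea. Draw a cell of the gate and then
$2^l\lceil\log N\rceil$ independent prompts from it, which we call
\emph{replicas}. Let $Q_l(T)$ be their joint law. Lemma~\ref{l:replica} shows
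that
\begin{equation}\label{e:central}
A_P(T)=\sum_{l<L}\ip{Q_l(T)}{\varphi_l^P}+O(2^{-L/2}),
\end{equation}
where $\varphi^P_l$ does not depend on the gate and has size $2^{-l/2}$. If
$I(T)\le b$, the law $Q_l(T)$ is within relative entropy $2^l\kappa$ of
independent prompts. Level $l$ therefore fluctuates by about
$2^{-l/2}\sqrt{2^l\kappa/n}=\sqrt{\kappa/n}$, uniformly over gates.

\subsection{Every gate transfers to unseen advisors}

\begin{theorem}[Uniform transfer]\label{t:transfer}
Let $b>0$. Each of the following holds with probability at least $1-\delta$,
simultaneously for all gates with $I(T)\le b$:
\begin{itemize}
\item[(a)] $|\Phi_n(T)-\Phi(T)|\le 2B(n,b,N,\delta)$;
\item[(b)] $|\Phi_n(T)-\Phi(T)|\le 2\sqrt{Nb/n}+\sqrt{\log(2/\delta)/(2n)}$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof sketch]
For (a), change measure at each level of \eqref{e:central}. For (b), apply a
Gaussian comparison inside each cell. See Appendix~\ref{a:transfer}.
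\end{proof}

For $K$-cell gates, at fixed confidence, accuracy $\varepsilon\le1/2$ is
reached with
\begin{equation}\label{e:rate}
n=O\Big(\frac{\log K}{\varepsilon^2}\,
\min\big\{N,\ \log N\log^2(1/\varepsilon)\big\}\Big).
\end{equation}
The gate may be a network of any size, trained on the reference models
themselves. No models need to be held out.

\subsection{Certifying the ceiling from a correctness matrix}

Draw prompts $X_1,\dots,X_m$ independently from $\mu$, and independently of
the pools. Each advisor answers each prompt once. Let $Y_{sij}\in\{0,1\}$
record whether advisor $j$ of pool $i$ is correct on prompt $s$. Given the
prompts and pools, the vectors $Y_{si\cdot}$ are independent, with laws
determined by $(X_s,P_i)$.

We also allow restrictions on the table. Let $\cH$ be a set of maps
$[K]\to[N]$ that contains the constants, and put
\[
\Phi^\star(\cH)=\max_{T:\cX\to[K]}\E_P\Big[\max_{R\in\cH}\E\,c_{R(T(X))}(X)
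-\max_j\ip{\mu}{c_j}\Big].
\]
When $\cH$ contains all tables, this is $\Phi_K^\star$ and we set $N'=N$.
Otherwise we set $N'=|\cH|$. Our statistic is the gain of the best partition
of the rows:
\[
\widehat\Phi=\widehat A-\widehat A_0,\qquad
\widehat A=\max_{\tau:[m]\to[K]}\frac1{nm}\sum_i\max_{R\in\cH}\sum_sY_{s,i,R(\tau(s))},
\qquad \widehat A_0=\frac1{nm}\sum_i\max_j\sum_sY_{sij}.
\]

\begin{theorem}[Ceiling certificate]\label{t:ceiling}
Let $\xi=\sqrt{\log(8/\delta)/2}\,(m^{-1/2}+n^{-1/2})$. With probability at
least $1-\delta$,
\begin{align}
\Phi^\star(\cH)&\le\widehat\Phi+2\xi+\sqrt{\frac{\log N}{2m}},\label{e:up}\\
\Phi^\star(\cH)&\ge\widehat\Phi-\xi-B\big(n,\log K,N',\tfrac\delta8\big)
-B\big(m,\log|\cH|,K,\tfrac\delta8\big)-\sqrt{\frac{\log K}{2n}}.\label{e:down}
\end{align}
\end{theorem}

\begin{proof}[Proof sketch]
For \eqref{e:up}, evaluate the optimal gate on the sample. For \eqref{e:down},
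use \eqref{e:central} twice, once with prompts and pools exchanged. See
Appendix~\ref{a:ceiling}.
\end{proof}

Inequality \eqref{e:up} bounds every gate at once, and its error term does not
involve $K$. The substance of the theorem is \eqref{e:down}, which shows that
this bound is nearly attained. For full tables, width $\varepsilon$ needs
$\widetilde O(\log K\log N/\varepsilon^2)$ pools and
$\widetilde O(K\log K\log N/\varepsilon^2)$ prompts. Throughout,
$\widetilde O$ hides only powers of $\log(1/\varepsilon)$.

Restricted tables cover embeddings. Take a $d$-dimensional embedding and a
linear score for each advisor, both at fixed precision. Then $\log K=O(d)$ and
$\log|\cH|=O(Nd)$. Hence $\widetilde O(Nd^2/\varepsilon^2)$ pools and prompts
determine the best gain over \emph{all} frozen encoders of that dimension.

\subsection{Arbitrary sequences of model releases}

Models improve over time, so independent pools are an idealization. Gate
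design does not need it. Suppose that in round $i$ a designer announces a
distribution $w_i$ over $K$-cell gates. An adversary then reveals a pool
$P_i$, with all its values $c_j(x)$. The designer knows $\mu$.

\begin{theorem}[Design without a population]\label{t:online}
Define $\kappa$ and $L$ with $b=\log K$. There is a strategy such that, for
every sequence of pools,
\[
\frac1n\sum_i\E_{T\sim w_i}\Phi_{P_i}(T)\ \ge\
\max_{T:\cX\to[K]}\frac1n\sum_i\Phi_{P_i}(T)-(L+1)\sqrt{\kappa/n}.
\]
\end{theorem}

\begin{proof}[Proof sketch]
Follow the regularized leader. The regularizer is a weighted sum of the
relative entropies of the replica laws. See Appendix~\ref{a:transfer}.
\end{proof}

\subsection{A shortlist for the deployer's own pool}

The ceiling is an average over pools, and a deployer has one particular pool.
For a list $\cL$ of $K$-cell gates, define
\[
\Gap(\cL)=\max_{T:\cX\to[K]}\ \E_{P\sim\Pi}
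\Big(\Phi_P(T)-\max_{S\in\cL}\Phi_P(S)\Big)_+ .
\]
The rival gate $T$ may know the population, the reference pools and the list.
The comparison is made pool by pool, so wins on some pools cannot offset
losses on others.

\begin{theorem}[Shortlist]\label{t:list}
Let $k$ divide $n$, and define $\kappa$ and $L$ with $b=\log K$. From $\mu$
and $P_1,\dots,P_n$ one can construct a list of at most $k$ gates with
\[
\E\,\Gap(\cL)\le\frac1k+12L^2\sqrt{\kappa/n}.
\]
\end{theorem}

\begin{proof}[Proof sketch]
Reward an online designer for beating the current list, and add one of its
gates after every $n/k$ rounds. The list can improve by at most $1$ in total.
See Appendix~\ref{a:list}.
\end{proof}

Thus $\lceil2/\varepsilon\rceil$ gates and
$\widetilde O(\log K\log N/\varepsilon^2)$ pools give $\E\,\Gap\le\varepsilon$.
By Markov's inequality, any rival then beats the list by $\alpha$ on the
deployed pool with probability at most $\varepsilon/\alpha$. The sampling term
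does not grow with $k$.

\subsection{Lower bounds}

Here a procedure knows $\mu$ and sees every reference pool in full, so more
prompts cannot help it. It must succeed for every prompt space and population.

\begin{theorem}[Necessary number of pools]\label{t:lower}
There is a universal $c>0$ such that the following hold for all $K,N\ge2$ and
$0<\varepsilon\le c$.
\begin{itemize}
\item[(a)] Finding a $K$-cell gate with $\Phi(T)\ge\Phi_K^\star-\varepsilon$,
with probability $2/3$, requires $n\ge c\log K\log N/\varepsilon^2$.
\item[(b)] Finding a list of $k$ gates with $\E\,\Gap\le\varepsilon$ requires
$k\ge c/\varepsilon$ and $n\ge c\log K\log N/(\varepsilon^2\log 2k)$.
\item[(c)] Consider deciding between $\Phi_K^\star\le\varepsilon$ and
$\Phi_K^\star\ge2\varepsilon$ with probability $2/3$. If
$N\ge(\log K/\varepsilon^2)^2$, this requires
$n\ge c\log K\log N/\varepsilon^2$. If $\log K\ge c^{-1}\log^2(1/\varepsilon)$,
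it requires $n\ge c\log K/(\varepsilon^2\log(1/\varepsilon))$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof sketch]
A gate with $\log K$ bits can predict about $\log K/\varepsilon^2$ independent
advisors with advantage $\varepsilon$ each. We hide that many recurring
advisors among decoys, so that each takes about $\log N$ pools to identify.
See Appendix~\ref{a:lower}.
\end{proof}

Uniform transfer lets one find a good gate by maximizing $\Phi_n$. Low regret
does the same through a random round. Part (a) therefore applies to both. In
particular, for bounded $N$ the number of pools needed for transfer and design
is $\Theta(\log K/\varepsilon^2)$.

\subsection{Scope: some limit on the gate is necessary}

Let $V_q(\Pi)$ be the best expected gain of a learner that sees the outcomes
of a new pool on $q$ random prompts and outputs any map $\cX\to[N]$. The
learner may depend on $\Pi$, as our gates may.

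\begin{theorem}[Unrestricted routers]\label{t:barrier}
For $N=2$ and $q\ge10$, deciding between $V_q\le0.01$ and $V_q\ge0.2$ with
probability $2/3$ requires $n\ge2^{q/2-7}$ reference pools.
\end{theorem}

The proof is in Appendix~\ref{a:lower}.

\section{Methods}

\subsection{The certification protocol}
The input is the matrix $Y$, a size $K$ and a level $\delta$.
\begin{enumerate}
\item \emph{Bound all gates.} Report the right side of \eqref{e:up}. If it is
below the gain that would justify routing, no $K$-cell gate is worth building
for this population.
\item \emph{Check the deployed pool.} Treat the $m$ rows as the prompt space
and the blocks $Y_{\cdot i\cdot}$ as pools. Build the list of
Theorem~\ref{t:list}. Run a fresh pool $P_0\sim\Pi$ on the same rows, and let
$U$ be its largest gain on those rows under a listed gate. Every $K$-cell gate
$T$ chosen independently of the rows and of $P_0$ satisfies
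\begin{equation}\label{e:own}
\E\big(\Phi_{P_0}(T)-U\big)_+\le\frac1k+12L^2\sqrt{\kappa/n}+2\sqrt{\log N/m}.
\end{equation}
\end{enumerate}

\subsection{Computing the statistic}
Write $\widehat A_K$ for $\widehat A$ with $K$ cells and full tables. The
search over partitions can be avoided by allowing slightly more cells.

\begin{proposition}\label{p:alg}
Let $\varepsilon\le1/3$, $r=\lceil\log N/(2\varepsilon^2)\rceil$ and
$K'=\lceil K\log(1/\varepsilon)\rceil$. In time
$m^{r+1}\mathrm{poly}(n,N,K',r)$ one can compute a number $H$ with
$\widehat A_K-2\varepsilon\le H\le\widehat A_{K'}$.
\end{proposition}

So $H+2\varepsilon$ may replace $\widehat A_K$ in \eqref{e:up}. The time is
polynomial for fixed $N$ and $\varepsilon$.

\section{Worked Cases: What the Independence Screen Misses}

\subsection{Shared difficulty}
Sun and Yang explain redundancy by a latent difficulty $D$, given which the
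advisors are independent. If this holds across many advisors, their question
about richer gates has a direct answer: on average, no gate does much better
than $D$ itself.

\begin{proposition}\label{p:diff}
Fix $n$ pools whose correctness vectors $C^1,\dots,C^n$ are conditionally
independent given $D$. Let $\Phi_n(D)$ be their average gain when the router
observes $D$. Every $K$-cell gate satisfies
\[
\Phi_n(T)\le\Phi_n(D)+\sqrt{\log K/(2n)}.
\]
\end{proposition}

\begin{proof}
Conditional independence gives
$\sum_i\MI(T;C^i\mid D)\le\MI(T;C^1,\dots,C^n\mid D)\le\log K$. Observing
$(T,D)$ is at least as good as observing $T$. Adding $T$ to $D$ moves each
conditional accuracy in pool $i$ by at most the total variation distance
between the two conditional laws of $C^i$. By Pinsker's inequality this
distance has mean at most $\sqrt{\MI(T;C^i\mid D)/2}$. Average over $i$ and
use concavity.
\end{proof}

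Taking $D$ constant shows that independent advisors have vanishing average
gain under every gate of fixed size, however large their oracle headroom.

\subsection{Identical diagnostics, opposite ceilings}
Let $X$ be uniform on $\mathbb F_2^\beta$. An advisor is a uniformly random
linear form and is correct where the form equals $1$. Pools are independent
pairs. Any $M$ sampled advisors are independent fair coins with probability at
least $1-2^{M-\beta}$. In that event every sub-pool lies exactly on the
independence baseline of~\cite{routeguard}, and every pair has headroom $1/4$.

If $K=2^\beta$ is large, the identity gate gives $\Phi_K^\star\approx1/4$. If
$K$ is fixed and $\beta\to\infty$, Proposition~\ref{p:diff} gives
$\Phi_K^\star\to0$. The joint correctness law of far fewer than $\log_2K$
advisors cannot separate these cases. Theorem~\ref{t:ceiling} separates them
with $O(\log K)$ advisors.

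\subsection{Limitations}
(i)~The gates read the prompt only. Signals that inspect the answers, such as
the support score of~\cite{routeguard}, are not covered. Neither are encoders
fine-tuned without restriction on the deployed pool.
(ii)~The certificates assume that the deployed pool comes from the reference
population.
(iii)~A high ceiling shows that a good partition of the prompts exists. It
does not show that the partition is easy to learn from text.
(iv)~The strategies in Theorems~\ref{t:online} and~\ref{t:list} take
exponential time.
(v)~Accuracy of a few points needs thousands of reference pools for
\eqref{e:up}, and far more for \eqref{e:down} with our constants.

\section{Conclusion}
Whether some untried gate could capture a routing headroom is a question that
data can answer. The data must include other advisors, and their number need
only grow with the number of bits in the gate. They determine the best
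achievable gain, a gate that attains it, and a short list that covers the
deployer's own pool. It remains open to remove the logarithmic gap in
\eqref{e:rate}, to compute the shortlist efficiently, and to treat gates that
read the answers.

\appendices

\section*{Overview of the Technical Appendices}
Appendix~\ref{a:exp} proves four lemmas about expansions.
Appendices~\ref{a:transfer}--\ref{a:list} derive the upper bounds, and
Appendix~\ref{a:lower} proves the lower bounds. Besides the inequalities of
Hoeffding, McDiarmid and Pinsker, we use three standard facts.
\begin{itemize}
\item[(F1)] Let each of $Z_1,\dots,Z_N$ be an average of $r$ variables in
$[0,1]$ that are independent or are sampled without replacement from a finite
list. Then $\E\max_j(Z_j-\E Z_j)\le\sqrt{\log N/(2r)}$, whatever the
dependence between the $Z_j$. This follows from the exponential moment bounds
in~\cite{hoeffding}.
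\item[(F2)] $\sup_Q\{\ip Qf-\KL(Q\|\pi)\}=\log\ip\pi{e^f}$ for every
probability vector $\pi$.
\item[(F3)] If two Gaussian processes have the same mean function, the one
with larger increment variances has the larger expected
supremum~\cite{vitale}.
\end{itemize}

\section{Expansions}\label{a:exp}

\begin{definition}
A class of rewards $F:\cG\to\mathbb R$ has a \emph{$(\kappa,\rho)$-expansion
of depth $L$} if the following exist for $l=0,\dots,L-1$. There is a finite
probability space $(\Omega_l,\pi_l)$. Each $T\in\cG$ has a law $Q_l(T)$ on
$\Omega_l$ that does not depend on $F$. Each $F$ has a kernel
$\varphi_l^F:\Omega_l\to\mathbb R$ that does not depend on $T$. They satisfy:
\begin{itemize}
\item[(i)] $\KL(Q_l(T)\|\pi_l)\le2^l\kappa$;
\item[(ii)] $\varphi_l^F$ takes values in an interval of length $\rho2^{-l/2}$
that contains $0$;
\item[(iii)] $0\le\sum_l\ip{Q_l(T)}{\varphi_l^F}-F(T)\le\rho2^{-L/2}$.
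\end{itemize}
Put $\Gamma=\rho\big(L\sqrt{\kappa/(2n)}+2^{-L/2}\big)$.
\end{definition}

A \emph{$b$-mixture} is a random probability vector $\nu$ on $\cX$ that takes
finitely many values and has $\E\,\KL(\nu\|\mu)\le b$. A gate with $I(T)\le b$
gives the $b$-mixture $\mu_T$. A single law with $\KL(\nu\|\mu)\le b$ is also a
$b$-mixture.

\begin{lemma}[Replica expansion]\label{l:replica}
The rewards $F_P(\nu)=\E\max_{j\le N}\ip\nu{c_j}$ on $b$-mixtures have a
$(b\lceil\log N\rceil,1)$-expansion of every depth.
\end{lemma}

\begin{proof}
Let $r_l=2^l\lceil\log N\rceil$, $\pi_l=\mu^{\otimes r_l}$ and
$Q_l=\E\,\nu^{\otimes r_l}$. Convexity of relative entropy gives
$\KL(Q_l\|\pi_l)\le r_lb$, which is (i).

For a tuple $\mathbf x$ of prompts, let $h(\mathbf x)$ be the largest of the
$N$ averages of $c_j$ over $\mathbf x$. Put $\varphi_0=h\in[0,1]$. For $l\ge1$
put
\[
\varphi_l(\mathbf x)=h(\mathbf x)-\E\,h(\mathbf x'),
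\]
where $\mathbf x'$ is a uniformly random half of the entries of $\mathbf x$.
Jensen's inequality gives $\varphi_l\le0$. Fact (F1) gives
$\varphi_l\ge-\sqrt{\log N/r_l}\ge-2^{-l/2}$. This proves (ii).

If $\mathbf x\sim Q_l$, then $\mathbf x'\sim Q_{l-1}$. The sum in (iii)
therefore telescopes to $\ip{Q_{L-1}}h$. By Jensen's inequality and (F1),
applied given $\nu$, this exceeds $F_P(\nu)$ by an amount between $0$ and
$\sqrt{\log N/(2r_{L-1})}\le2^{-L/2}$.
\end{proof}

\begin{lemma}[Uniform deviation]\label{l:dev}
Let $F_1,\dots,F_n$ be random rewards from a class with a
$(\kappa,\rho)$-expansion, adapted together with their kernels to a
filtration. Put $Z(T)=\frac1n\sum_i(F_i(T)-\E_{i-1}F_i(T))$. Then
$\E\sup_T(\pm Z(T))\le\Gamma$ for each sign. Moreover, with probability at
least $1-\delta$,
\[
\sup_T|Z(T)|\le\Gamma+3\rho\sqrt{\log(2L/\delta)/n}.
\]
\end{lemma}

\begin{proof}
Scale so that $\rho=1$. Put
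$S_l=\sum_i(\varphi_l^{F_i}-\E_{i-1}\varphi_l^{F_i})$, a random function on
$\Omega_l$. By (iii),
\[
\Big|Z(T)-\frac1n\sum_l\ip{Q_l(T)}{S_l}\Big|\le2^{-L/2}.
\]
Fix $l$, a sign and $\lambda>0$. By (ii) and Hoeffding's lemma, the variable
$W=\ip{\pi_l}{e^{\pm\lambda S_l}}\,e^{-\lambda^2n2^{-l}/8}$ has mean at most
$1$. By (F2) and (i), for all $T$,
\[
\pm\ip{Q_l(T)}{S_l}\le\frac{2^l\kappa+\log W}{\lambda}+\frac{\lambda n2^{-l}}8 .
\]
Since $\E\log W\le0$, the best $\lambda$ bounds the expected supremum of the
left side by $\sqrt{n\kappa/2}$. Summing over $l$ proves the first claim.

Now let $u=\log(2L/\delta)$ and choose $\lambda^2=8\cdot2^l(2^l\kappa+u)/n$.
By Markov's inequality, $\log W\le u$ for all levels and signs with
probability at least $1-\delta$. The right side is then at most
$\sqrt{n(\kappa+2^{-l}u)/2}$. Sum over $l$ and use
$\sum_{l\ge0}2^{-(l+1)/2}<3$.
\end{proof}

\begin{lemma}[Regret]\label{l:regret}
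Let $\cG$ be finite, and let a reward class have a $(\kappa,\rho)$-expansion.
One can choose distributions $w_i$ on $\cG$, each depending only on the
earlier rewards and their kernels, so that for every reward sequence
\[
\max_T\frac1n\sum_iF_i(T)-\frac1n\sum_i\ip{w_i}{F_i}\le\Gamma .
\]
\end{lemma}

\begin{proof}
Scale so that $\rho=1$, and extend $Q_l$ linearly to distributions on $\cG$.
Put
\[
a_i(w)=\sum_l\ip{Q_l(w)}{\varphi_l^{F_i}},\qquad
\Psi(w)=\sum_l2^{-l}\KL(Q_l(w)\|\pi_l),\qquad
d(w,w')^2=\sum_l2^{-l}\TV(Q_l(w),Q_l(w'))^2 .
\]
Convexity and (i) give $0\le\Psi\le L\kappa$. Property (ii) and
Cauchy--Schwarz give $|a_i(w)-a_i(w')|\le\sqrt L\,d(w,w')$.

For $\bar Q=(1-\alpha)Q+\alpha Q'$ we have the identity
\[
(1-\alpha)\KL(Q\|\pi)+\alpha\KL(Q'\|\pi)-\KL(\bar Q\|\pi)
=(1-\alpha)\KL(Q\|\bar Q)+\alpha\KL(Q'\|\bar Q).
\]
By Pinsker's inequality, the right side is at least
$2\alpha(1-\alpha)\TV(Q,Q')^2$.

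Let $w_i$ maximize $J_i=\sum_{i'<i}a_{i'}-\lambda\Psi$. Apply the last bound
on the segment from $w_i$ to $w$ and let $\alpha\to0$. This gives
$J_i(w)\le J_i(w_i)-2\lambda d(w,w_i)^2$. Hence
\[
\max J_{i+1}\le\max J_i+a_i(w_i)+\max_z(\sqrt Lz-2\lambda z^2)
=\max J_i+a_i(w_i)+\frac L{8\lambda}.
\]
Sum over $i$ and use $\max J_1\le0$. For every $T$,
\[
\sum_ia_i(T)-\sum_ia_i(w_i)\le\lambda L\kappa+\frac{nL}{8\lambda}.
\]
The choice $\lambda^2=n/(8\kappa)$ makes the right side $L\sqrt{n\kappa/2}$.
By (iii), returning from $a_i$ to $F_i$ costs at most $n2^{-L/2}$.
\end{proof}

\begin{lemma}[Thresholds]\label{l:thr}
If a class has a $(\kappa,1)$-expansion of depth $L$, then the rewards
$\max\{F,\theta\}$, with $F$ in the class and $\theta\in[0,1]$, have an
$(L\kappa,3\sqrt L)$-expansion of depth $L$.
\end{lemma}

\begin{proof}
At the new level $j<L$, an outcome $\omega$ consists of $2^{j-l}$ independent
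draws from $Q_l(T)$ for each $l\le j$. The reference law uses $\pi_l$ in place
of $Q_l(T)$. The relative entropy is at most $(j+1)2^j\kappa\le2^jL\kappa$,
which is (i).

Let $M_j(\omega)$ be the sum over $l\le j$ of the average of $\varphi_l^F$ on
the draws of level $l$. The new kernels are $\psi_0=\max\{M_0,\theta\}$ and
\[
\psi_j(\omega)=\max\{M_j(\omega),\theta\}-\E\max\{M_{j-1}(\omega'),\theta\}
\qquad(j\ge1).
\]
Here $\omega'$ drops the draw of level $j$ and keeps an independent random
half of the draws at each lower level.

Fix $\omega$. The mean of a random half at level $l<j$ has variance at most
$(2^{-l}/4)/2^{j-l-1}=2^{-j}/2$. So $M_j(\omega)-M_{j-1}(\omega')$ is one value
of $\varphi_j^F$ plus a centered term of variance at most $j2^{-j}/2$. This
gives
\[
|\psi_j|\le2^{-j/2}\big(1+\sqrt{j/2}\big)\le\tfrac32\sqrt L\,2^{-j/2}.
\]
Since also $|\psi_0|\le1$, property (ii) holds.

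The new expansion telescopes to $\E\max\{M_{L-1},\theta\}$. The mean of
$M_{L-1}$ lies in $[F(T),F(T)+2^{-L/2}]$, and its variance is at most
$L2^{-L}/2$. The map $\max\{\cdot,\theta\}$ is convex, nondecreasing and
$1$-Lipschitz. The error is therefore between $0$ and
$2^{-L/2}(1+\sqrt{L/2})\le3\sqrt L\,2^{-L/2}$.
\end{proof}

\section{Proofs of Theorems~\ref{t:transfer} and~\ref{t:online}}\label{a:transfer}

The value of $L$ in the bracket satisfies $2^{-L/2}\le\sqrt{\kappa/n}$. The
expansion of Lemma~\ref{l:replica} therefore has
$\Gamma\le(L+1)\sqrt{\kappa/n}$. Theorem~\ref{t:online} now follows from
Lemma~\ref{l:regret}, because $A_P(T)-\Phi_P(T)$ does not depend on $T$.

For independent pools with a common law, Lemma~\ref{l:dev} gives, with
probability at least $1-\delta$,
\begin{equation}\label{e:master}
\Big|\frac1n\sum_iF_{P_i}(\nu)-\E_PF_P(\nu)\Big|\le B(n,b,N,\delta)
\qquad\text{for all $b$-mixtures }\nu .
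\end{equation}
Apply this to $\mu_T$ and to $\mu$, and subtract. This proves
Theorem~\ref{t:transfer}(a).

For (b), put $f_i(\nu)=\max_j\ip\nu{c_{ij}}$ and
$Z(\nu)=\frac1n\sum_if_i(\nu)-\E f_1(\nu)$. Then
$\Phi_n(T)-\Phi(T)=\E_TZ(\mu_T)-Z(\mu)$, and $Z(\mu)$ has mean zero. For
$\lambda>0$ and either sign,
\[
\E\sup_T\pm(\Phi_n(T)-\Phi(T))\le\lambda b
+\E\sup_\nu\{\pm Z(\nu)-\lambda\KL(\nu\|\mu)\}.
\]
Symmetrization replaces $\pm Z$ by $\frac2n\sum_i\sigma_if_i$, with
independent signs $\sigma_i$. Jensen's inequality then replaces this by
$\frac{\sqrt{2\pi}}n\sum_ig_if_i$, with standard Gaussians $g_i$. Next,
\[
(f_i(\nu)-f_i(\nu'))^2\le\sum_j\ip{\nu-\nu'}{c_{ij}-\tfrac12}^2 .
\]
So (F3) replaces the process by $\ip\nu G$, where
$G=\frac{\sqrt{2\pi}}n\sum_{ij}g_{ij}(c_{ij}-\frac12)$. Each $G(x)$ has
variance at most $\pi N/(2n)$. By (F2) and Jensen's inequality, the expected
supremum over $\nu$ is at most
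\[
\lambda\,\E\log\ip\mu{e^{G/\lambda}}\le\frac{\pi N}{4n\lambda}.
\]
Optimizing $\lambda$ gives a total of $\sqrt{\pi Nb/n}\le2\sqrt{Nb/n}$.
Changing one pool moves the supremum over $T$ by at most $1/n$. McDiarmid's
inequality, applied to each sign, completes the proof.\hfill$\square$

\section{The Ceiling Certificate}\label{a:ceiling}

\begin{proof}[Proof of Theorem~\ref{t:ceiling}]
Write $\Phi^\star(\cH)=A^\star-A_0$ with $A_0=\E_P\max_j\ip\mu{c_j}$. We use
eight events, each failing with probability at most $\delta/8$.

\emph{Step 1: the empirical optima are not too small.} Fix an optimal gate,
and give each reference pool its optimal table. Given the pools, the resulting
row averages are independent variables in $[0,1]$. Their mean is an average of
$n$ independent variables in $[0,1]$ with mean $A^\star$. Two applications of
Hoeffding's inequality give $\widehat A\ge A^\star-\xi$. The same argument with
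constant tables gives $\widehat A_0\ge A_0-\xi$.

\emph{Step 2: the baseline is not too large.} Given the pools, (F1) bounds the
mean of $\widehat A_0$ by
$\frac1n\sum_i\max_j\ip\mu{c_{ij}}+\sqrt{\log N/(2m)}$. Apply McDiarmid's
inequality over rows and Hoeffding's over pools. This gives
$\widehat A_0\le A_0+\xi+\sqrt{\log N/(2m)}$. With Step~1 it proves
\eqref{e:up}.

\emph{Step 3: from sampled prompts to all prompts.} Exchanging the maxima in
$\widehat A$ gives
\[
\widehat A=\max_{R_1,\dots,R_n\in\cH}\ \frac1m\sum_s\max_{t\le K}\frac1n\sum_iY_{s,i,R_i(t)} .
\]
Condition on the pools, and give $[n]\times\cH$ the uniform law. Row $s$
defines $K$ functions $(i,R)\mapsto Y_{s,i,R(t)}$ on this space. The rows are
thus $m$ independent, identically distributed pools of size $K$. A choice of
$R_1,\dots,R_n$ defines the uniform law on $\{(i,R_i):i\le n\}$, which has
relative entropy $\log|\cH|$. By \eqref{e:master},
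\[
\widehat A\le\max_{R_1,\dots,R_n}\E\max_t\frac1n\sum_iY_{1,i,R_i(t)}
+B\big(m,\log|\cH|,K,\tfrac\delta8\big).
\]
Given $X_1$, the terms of the inner sum are independent. By (F1), replacing
them by their means costs at most $\sqrt{\log K/(2n)}$. Choosing the best $t$
for each prompt is the same as choosing a gate. The resulting maximum is
therefore
\begin{equation}\label{e:mid}
\max_{T:\cX\to[K]}\frac1n\sum_i\max_{R\in\cH}\E\,c_{i,R(T(X))}(X).
\end{equation}

\emph{Step 4: from sampled pools to the population.} We claim that
\eqref{e:mid} is at most $A^\star+B(n,\log K,N',\delta/8)$. For full tables
this is \eqref{e:master} with $\nu=\mu_T$. In general, apply \eqref{e:master}
on $\cX\times[K]$, with the product of $\mu$ and the uniform law as reference.
The law of $(X,T(X))$ has relative entropy $\log K$. A pool supplies the
$|\cH|$ functions $(x,t)\mapsto c_{R(t)}(x)$. This proves the claim. Together
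with Step~3 and $\widehat A_0\ge A_0-\xi$, it gives \eqref{e:down}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:alg}]
For an $r$-tuple $u$ of rows, let $j_i(u)$ be the advisor of pool $i$ that
scores best on $u$. For a set $\mathcal U$ of tuples put
\[
H(\mathcal U)=\frac1m\sum_s\max_{u\in\mathcal U}\frac1n\sum_iY_{s,i,j_i(u)},
\qquad H(\emptyset)=0 .
\]
This function is monotone and submodular, and
$H(\mathcal U)\le\widehat A_{|\mathcal U|}$.

Draw one tuple independently with replacement from each nonempty cell of an
optimal partition. By (F1), in each cell and pool, the expected accuracy of
$j_i(u)$ is within $\sqrt{\log N/(2r)}\le\varepsilon$ of the best. So some set
of at most $K$ tuples has value at least $\widehat A_K-\varepsilon$. Each
greedy addition closes a fraction $1/K$ of the remaining distance to that
value~\cite{nwf}. After $K'$ additions the distance is at most
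$e^{-K'/K}\le\varepsilon$.
\end{proof}

\section{The Shortlist}\label{a:list}

\begin{proof}[Proof of Theorem~\ref{t:list}]
Split the rounds into $k$ equal blocks, numbered $0,\dots,k-1$. Let $\cL_j$ be
the list before block $j$, with $\cL_0$ empty. Let $\theta_j(P)$ be the largest
of $\max_{j'}\ip\mu{c_{j'}}$ and the values $A_P(S)$ for $S\in\cL_j$. Put
\[
v_j=\E_P\theta_j(P),\qquad \Delta_j(T)=\E_P\big(A_P(T)-\theta_j(P)\big)_+ .
\]
In round $i$ of block $j$, use the reward
$F_i(T)=\max\{A_{P_i}(T),\theta_j(P_i)\}$. Its conditional mean given the past
is $v_j+\Delta_j(T)$.

Run the strategy of Lemma~\ref{l:regret} through all $n$ rounds without
restarting. At the end of block $j$, add to the list one gate drawn from the
average $\bar w_j$ of the distributions $w_i$ in that block. Adding $S$ raises
$v_j$ by exactly $\Delta_j(S)$. Hence
\begin{equation}\label{e:tele}
\sum_{j<k}\E\ip{\bar w_j}{\Delta_j}=\E(v_k-v_0)\le1 .
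\end{equation}

By Lemmas~\ref{l:replica} and~\ref{l:thr}, these rewards have an expansion
with
\[
\Gamma\le3\sqrt L\Big(L\sqrt{L\kappa/(2n)}+\sqrt{\kappa/n}\Big)\le6L^2\sqrt{\kappa/n}.
\]
Lemma~\ref{l:dev}, followed by Lemma~\ref{l:regret}, gives
\[
\E\max_T\frac1k\sum_{j<k}\big(v_j+\Delta_j(T)\big)
\le\E\frac1n\sum_i\ip{w_i}{F_i}+2\Gamma
=\E\frac1k\sum_{j<k}\big(v_j+\ip{\bar w_j}{\Delta_j}\big)+2\Gamma .
\]
The equality holds because $w_i$ depends only on the past. Cancel the terms
$v_j$ and apply \eqref{e:tele}. Since $\Delta_k\le\Delta_j$ for all $j$, and
$\Gap(\cL_k)=\max_T\Delta_k(T)$, the theorem follows.
\end{proof}

\begin{proof}[Proof of \eqref{e:own}]
Given the prompts, the blocks $Y_{\cdot i\cdot}$ for $i=0,\dots,n$ are
independent, identically distributed pools on $[m]$. Let $\widetilde\Phi$ be
the gain of block $0$ under the restriction of $T$ to the rows.
Theorem~\ref{t:list} bounds $\E(\widetilde\Phi-U)_+$.

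The difference $\Phi_{P_0}(T)-\widetilde\Phi$ is at most the sum of two
sampling errors. The first is the shortfall of the optimal table, whose
positive part has mean at most $1/(2\sqrt m)$. The second is the largest
overestimate of an advisor's accuracy. By (F1), with a constant variable
added, its positive part has mean at most $\sqrt{\log(N+1)/(2m)}$. The sum is
at most $2\sqrt{\log N/m}$.
\end{proof}

\section{Lower Bounds}\label{a:lower}

Call the advisor $c\equiv\frac12$ \emph{plain}. Pools containing it can be
enlarged with further plain advisors without changing any gain. Put
$\beta=\lfloor\log_2K\rfloor$, so that $\log K\le2\beta$.

\subsection{Recurring advisors among decoys}

Let $s$ be the largest odd integer for which $\gamma=1/(7\sqrt s)$ is at least
$4\varepsilon$. For $\varepsilon\le1/28$ it exists, and
$\gamma\le7\varepsilon$. Put $d=\beta s$. Then $d$ is of order
$\log K/\varepsilon^2$ and is at most that number. Let $\Lambda\ge10^4$ be an
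integer, and put $V=\Lambda(N-1)$.

Prompts are uniform on $\{\pm1\}^{[d]\times[V]}$. Advisor $(g,u)$ is correct
when $x_{gu}=1$. A pool is specified by a uniformly random group $g\in[d]$ and
a set $S\subset[V]$ of size $N-1$. It lists the plain advisor and then the
advisors $(g,u)$, $u\in S$, in increasing order. All accuracies equal $1/2$.
Under $\Pi_0$ the set $S$ is uniform. For $a\in[V]^d$, under $\Pi_a$ it is
uniform among the sets containing $a_g$.

\emph{A good gate.} Split the $d$ coordinates $(g,a_g)$ into $\beta$ blocks of
size $s$. Let $T_a$ report the majority of each block, which takes
$2^\beta\le K$ cells. A sum of $s$ independent signs has second moment $s$ and
fourth moment at most $3s^2$. By H\"older's inequality its mean absolute value
is at least $\sqrt{s/3}$. So $\E[x_{ga_g}\mid T_a]\ge1/\sqrt{3s}$ with
probability $1/2$. Every pool in the support of $\Pi_a$ therefore has
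\begin{equation}\label{e:good}
\Phi_P(T_a)\ge\frac1{4\sqrt{3s}}\ge\gamma .
\end{equation}

\emph{An arbitrary gate.} Let $T$ have at most $K^k$ cells, and put
$w_{gu}=\E\big[\E[x_{gu}\mid T]^2\big]$. Pinsker's inequality and independence
of the coordinates give $\sum_{g,u}w_{gu}\le2I(T)\le4k\beta$. Also
\[
\Phi_{(g,S)}(T)=\tfrac12\,\E\max_{u\in S}\big(\E[x_{gu}\mid T]\big)_+
\le\tfrac12\Big(\sum_{u\in S}w_{gu}\Big)^{1/2}.
\]
Suppose that in group $g$ a random set $S$ contains each $u$ with probability
at most $p_g$. Jensen's inequality and Cauchy--Schwarz give, for any
$G\subset[d]$,
\begin{equation}\label{e:any}
\frac1d\sum_{g\in G}\E_S\Phi_{(g,S)}(T)\le7\gamma\Big(\frac kd\sum_{g\in G}p_g\Big)^{1/2}.
\end{equation}

\emph{What the reference pools reveal.} Draw $a$ uniformly. Given the data,
$a_g$ is uniform on the intersection $J_g$ of the sets seen in group $g$. Call
$g$ \emph{exposed} if $|J_g|<\Lambda$. For an unexposed group, a fresh set
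contains each $u$ with conditional probability at most
$1/|J_g|+(N-2)/(V-1)\le2/\Lambda$.

Put $v=\max\{0,\lfloor\log((N-1)/8)/\log(2\Lambda)\rfloor\}$, so that
$v+1\ge\log N/\log(32\Lambda)$. We claim that a group seen $j\le v$ times is
exposed with probability at most $1/\Lambda$. For $j=0$ this holds because
$V\ge\Lambda$. For $j\ge1$, each $u\ne a_g$ lies in $J_g$ with probability
\[
\Big(\frac{N-2}{V-1}\Big)^j\ge(2\Lambda)^{-j}\ge\frac8{N-1}.
\]
The number of such $u$ thus has mean at least $4\Lambda$. These events are
pairwise negatively correlated, so its variance is at most its mean.
Chebyshev's inequality proves the claim. By Markov's inequality for the number
of times a group is seen, the expected fraction $\eta$ of exposed groups
satisfies
\begin{equation}\label{e:exposed}
\eta\le\frac1\Lambda+\frac n{d(v+1)} .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t:lower}(a)]
Take $\Lambda=10^4$ and $n\le d(v+1)/\Lambda$. Given the data, apply
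\eqref{e:any} to the output $\widehat T$, with $k=1$ and $G=[d]$. Use $p_g=1$
for exposed groups and $p_g=2/\Lambda$ for the others. By \eqref{e:exposed},
\[
\E\,\Phi(\widehat T)\le7\gamma\sqrt{4/\Lambda}=0.14\gamma .
\]
By \eqref{e:good}, success requires
$\Phi(\widehat T)\ge\gamma-\varepsilon\ge3\gamma/4$. This has probability
below $1/5$ on average over $a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}(b)]
The gate that reports all $k$ listed gates has at most $K^k$ cells. On every
pool it is at least as good as each of them. Take $\Lambda=10^4k$ and
$n\le d(v+1)/10$. Compare this gate with $T_a$ on the unexposed groups. By
\eqref{e:good}--\eqref{e:exposed},
\[
\E\,\Gap\ge\gamma(1-\eta)-7\gamma\sqrt{2k/\Lambda}>\gamma/2>\varepsilon .
\]

For the bound on $k$, let prompts be uniform on $\{\pm1\}^{128k\beta}$. Let a
pool consist of the plain advisor and one uniformly random coordinate. As
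above, the combined gate has $\sum_gw_g\le4k\beta$. So at least $\beta$
coordinates have $w_g\le1/16$, and the list gains at most $1/8$ on their
pools. The gate revealing $\beta$ of these coordinates gains $1/4$ on each.
Hence $\Gap\ge1/(1024k)$ for every list.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}(c), large $N$]
Take $\Lambda=10^4$. By \eqref{e:any} with $p_g=1/\Lambda$, the ceiling of
$\Pi_0$ is at most $0.07\gamma<\varepsilon$. The ceiling of each $\Pi_a$ is at
least $4\varepsilon$.

The likelihood ratio of $\Pi_a$ to $\Pi_0$ is
$\ell_a=\Lambda\mathbf 1\{a_g\in S\}$. If $a$ and $a'$ agree in $Z$ places,
then $\E_0\ell_a\ell_{a'}\le1+\Lambda Z/d$. For independent uniform $a,a'$,
the count $Z$ is binomial with parameters $d$ and $1/V$. The mixture over $a$
of the $n$-sample laws therefore satisfies
\[
1+\chi^2\le\E e^{n\Lambda Z/d}\le\exp\big(de^{n\Lambda/d}/V\big).
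\]
The hypothesis gives $N\ge d^2$. If $n\le d\log N/(2\Lambda)$, the right side
is at most $e^{2/\Lambda}$. The total variation distance from
$\Pi_0^{\otimes n}$ is then below $0.01$, and no test succeeds.
\end{proof}

\subsection{A hidden partition}

\begin{proof}[Proof of Theorem~\ref{t:lower}(c), large $K$]
Let prompts be uniform on $[M]$ with $M=\lceil K/\varepsilon^2\rceil$. A pool
consists of the plain advisor and $(1+y)/2$ for some $y\in\{\pm1\}^M$. With
$\bar y$ the mean of $y$,
\[
\Phi_P(T)=\tfrac14\big(\E\,|\E[y(X)\mid T]|-|\bar y|\big).
\]
Under the null, $y$ is uniform. A gate with cell sizes $M_t$ then has
$\Phi(T)\le\frac1{4M}\sum_t\sqrt{M_t}\le\frac14\sqrt{K/M}<\varepsilon$.

For the alternative, draw labels $z(x)\in\mathbb F_2^\beta$ uniformly and
independently, once and for all. A pool draws a uniform
$a\in\mathbb F_2^\beta$ and sets $y(x)=(-1)^{a\cdot z(x)}\zeta_x$. The
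$\zeta_x$ are fresh independent signs with mean $\theta=16\varepsilon$. For
the gate $T=z$, the quantity $\E|\E[y(X)\mid T]|$ has mean at least $\theta$
over pools.

Moreover, $\E\bar y^2$ is at most $1/M$ plus $\theta^2$ times the fraction of
pairs of distinct prompts with equal labels. With probability at least $0.99$
over $z$, that fraction is at most $100\cdot2^{-\beta}$. For $\beta\ge10$ this
gives $\E\bar y^2\le\theta^2/4$. In that event
$\Phi_K^\star\ge\theta/8=2\varepsilon$.

Put $w=\lfloor\beta/(2\log_2(1/\theta))\rfloor$. It suffices to show that
$n=\lfloor w/(2e\theta^2)\rfloor$ pools are too few. Condition on
$a_1,\dots,a_n$ and average over $z$. The $M$ rows $(y_1(x),\dots,y_n(x))$ are
then independent. Each has density
$1+\sum_{S\in\mathcal D}\theta^{|S|}\prod_{i\in S}y_i$ with respect to the
uniform law. Here $\mathcal D$ consists of the nonempty sets $S$ with
$\sum_{i\in S}a_i=0$. The $\chi^2$ divergence of one row is
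$Z=\sum_{S\in\mathcal D}\theta^{2|S|}$.

Each nonempty set lies in $\mathcal D$ with probability $2^{-\beta}$. The
probability that $\mathcal D$ contains a set of size at most $w$ is at most
\[
2^{-\beta}(en/w)^w\le2^{-\beta}(2\theta^2)^{-w}\le2^{-w}.
\]
The expected contribution of the larger sets to $MZ$ is at most
\[
M2^{-\beta}\sum_{j>w}(en\theta^2/j)^j\le4\cdot2^{-w}/\varepsilon^2 .
\]
For small $c$, the hypothesis on $K$ makes both bounds smaller than $10^{-4}$.
So $MZ\le0.01$ with probability at least $0.98$. The total variation distance
from the null is at most $0.02+\frac12\sqrt{e^{0.01}-1}<0.08$. A successful
test would need a distance of at least $0.99\cdot\frac23-\frac13>0.3$.
\end{proof}

\subsection{Unrestricted routers}

\begin{proof}[Proof of Theorem~\ref{t:barrier}]
Use pools of the same form on $[M]$, with $M$ sufficiently large. If $y$ is
uniform, every learner has expected accuracy $1/2$ on unseen prompts. Hence
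$V_q\le q/M\le0.01$.

For the alternative, draw a list of $u=2^{q-10}$ independent uniform vectors
$y$, and let $\Pi$ be uniform on the list. The learner picks a list member
consistent with its $q$ labels and routes optimally for it. On average over
the list, it picks a wrong member with probability at most $u2^{-q}+q^2/M$.
When it picks correctly, it gains the full headroom $\frac14(1-|\bar y|)$. So
the nonnegative quantity $\frac14-V_q$ has mean at most $0.002$ for large $M$.
By Markov's inequality, $V_q\ge0.2$ with probability at least $0.96$.

Unless a list index is drawn twice, the reference pools are independent
uniform vectors, exactly as under the null. For $n<2^{q/2-7}$, a repetition
has probability at most $n^2/(2u)\le1/32$. A successful test would need a
total variation distance of at least $0.96\cdot\frac23-\frac13>0.3$.
\end{proof}

\end{document}
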